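# Case-mix determines the detectable and certifiable calibration error: finite-sample bounds for monotone calibration curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

**Background:** The model-based ROC (mROC) curve displays the case-mix of a validation sample and yields a calibration test with no smoothing or grouping parameter. It leaves open how small a calibration error a given sample can detect, and how small an error it can rule out.

**Methods:** We consider $n$ independent binary outcomes with arbitrary fixed predicted risks, assuming only that the calibration curve is nondecreasing. Error is measured by the integrated calibration index (ICI). We define two numbers, $\Psi$ and $\Xi$, from the predicted risks alone.

**Results:** For every sample size and every case-mix, the smallest uniformly detectable ICI is $\Psi/n$, up to constants that depend only on the error probability. We also construct an upper confidence limit for the ICI that is valid in finite samples. When the true ICI is $d/n$, the limit is at most of order $\{\Psi+d+\sqrt{d\,\Xi\log n}\}/n$. In the worst case over curves with ICI at most $d/n\le1/2$, no valid limit improves on this order, except possibly by a factor $\log n$ in the last term. For risks spread evenly over a fixed interval, the detectable ICI is of order $n^{-2/5}$, whereas the mROC statistics can miss an ICI of any order below $n^{-1/4}$.

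**Conclusion:** Under monotonicity, the precision with which moderate calibration can be assessed is known, up to these factors, before any outcome is collected.

## Background

A risk prediction model is moderately calibrated if, among people given the same predicted risk, the event occurs with that probability (1). Sadatsafavi, Saha-Chaudhuri and Petkau (2) introduced the mROC curve, which is the ROC curve implied by the predicted risks of a validation sample. They used it to separate case-mix from miscalibration, and to test calibration without the arbitrary groups of the Hosmer–Lemeshow test. Tests based on partial sums of residuals share the second aim (3,4).

A test alone does not finish a validation study. Failure to reject is informative only if the study could have detected an error that matters. Moreover, few models are exactly calibrated, so investigators usually want to show that the error is small. What can be shown depends on case-mix: a points score with five values, a continuous risk equation and a model for a rare event pose different problems.

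Earlier work addresses parts of this. Lee et al. (5) showed that no test is uniformly powerful without some restriction on the calibration curve. For Hölder-smooth curves they found the worst-case detection rate, which is $n^{-2/5}$ in the Lipschitz case. Rossellini et al. (6) and Chatterjee and Barber (7) study other error measures that are easier to estimate. Closest to our purpose, Dimitriadis et al. (8) assume only monotonicity and give finite-sample confidence bands for the calibration curve. For a calibrated model with well-spread risks, their bands bound the error at order $(\log n/n)^{1/3}$.

Our tools come from distribution testing. Valiant and Valiant (9) characterized the difficulty of testing each individual discrete distribution through a $2/3$-norm. Analogous results exist for Lipschitz densities (10) and for binomial and Poisson families (11). Worst-case rates are known for shape-restricted distributions (12). Tests that tolerate a small error under the null hypothesis show a square-root law like the one below (13,14).

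In this work we obtain bounds for each individual case-mix, at every level of true error, with monotonicity as the only assumption. To our knowledge, such bounds are new even for testing exact calibration.

**Notation and context**

Let $n\ge3$, and order the predicted risks as $0<\pi_1\le\dots\le\pi_n<1$. Ties are allowed. Put $v_i=\pi_i(1-\pi_i)$. We condition on the predicted risks throughout.

The outcomes $Y_i$ are independent Bernoulli variables with means $q_i=q(\pi_i)$, where $q$ is the calibration curve. Let $\mathcal M$ be the class of nondecreasing curves. Membership in $\mathcal M$ says that the model ranks its risk levels correctly, which corresponds to a concave ROC curve. The curve may have jumps and flat parts. All the simulation scenarios of (2) belong to $\mathcal M$.

The total calibration error is
$$D(q)=\sum_{i=1}^n|q_i-\pi_i|,$$
so that $D(q)/n$ is the ICI (15) of the true curve in this sample.

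Fix $\alpha\in(0,1/4]$. A statistic $\hat U$ is an *honest upper limit* if $P_q\{D(q)\le\hat U\}\ge1-\alpha$ for every $q\in\mathcal M$. The best that can be certified about models with error at most $d$ is
$$U^*(d)=\inf\Big\{u:\ \text{some honest }\hat U\text{ has }P_q(\hat U\le u)\ge1-\alpha\text{ for all }q\in\mathcal M\text{ with }D(q)\le d\Big\}.$$

The letters $c$ and $C$ denote positive constants that depend at most on $\alpha$ and may change between uses. We write $x\asymp y$ when $cy\le x\le Cy$.

**Two summaries of the mROC curve**

A *grouping* is a partition of $\{1,\dots,n\}$ into sets $g$ of consecutive indices. Let $m_g$ be a median of the predicted risks in $g$. The group's spread and variance are
$$S_g=\sum_{i\in g}|\pi_i-m_g|,\qquad V_g=\sum_{i\in g}v_i .$$
Taking minima over all groupings, define
$$\Psi=1+\min\Big\{\sum_gS_g+\Big(\sum_gV_g^{2/3}\Big)^{3/4}\Big\},\qquad \Xi=\min\sum_g\big(S_g+\sqrt{V_g}+1\big).$$

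Both have a geometric reading. After a linear change of axes, the sample mROC curve plots the cumulative predicted number of events against the number of individuals. A grouping is a polygon inscribed in this curve. The largest gap between the curve and the side belonging to $g$ lies between $S_g/2$ and $S_g$, and $V_g$ is the variance of the event count along that side under calibration. Thus $\Psi$ and $\Xi$ balance the accuracy of a polygonal approximation against the noise in its sides.

**The connection between case-mix and the precision of calibration assessment**

**Theorem 1.** *For every $n\ge3$, every vector of predicted risks, and every $d\in[0,n/2]$,*
$$c\Big\{\Psi+d+\sqrt{d\,\Xi/\log n}\Big\}\ \le\ U^*(d)\ \le\ C\Big\{\Psi+d+\sqrt{d\,\Xi\log n}\Big\}.$$
*A single honest limit $\hat U$, which does not depend on $d$, attains the upper bound for all $d$.*

The bounds agree up to a constant when $d\le\Psi^2/(\Xi\log n)$ and when $d\ge\Xi\log n$. In particular, $U^*(0)\asymp\Psi$.

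**Theorem 2.** *For every $n\ge3$ and every vector of predicted risks, there is a level-$\alpha$ test of moderate calibration with power at least $1-\alpha$ against every $q\in\mathcal M$ with $D(q)\ge C\Psi$. Conversely, every level-$\alpha$ test has power at most $1/2$ against some $q\in\mathcal M$ with $D(q)\ge c\Psi$.*

The upper bounds are proved in ***Supplementary Material – Sections 1 and 2***, and the lower bounds in ***Sections 3 and 4***.

**A test and an upper confidence limit determined by the case-mix**

1. Take a grouping that attains $\Psi$, and set $\lambda=(\sum_gV_g^{2/3})^{-1/4}$.

2. Form the triples $(3j-2,3j-1,3j)$ for $j\le n/3$, and assign triple $j$ to the group containing $3j$. Within each group, cut the sequence of triples at distances $1,2,4,\dots$ from each end. Call the resulting pieces *cells*. Geometric partitions for monotone functions go back to Birgé (16).

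3. For a cell $J$ in group $g$, put
$$W_J=|J|\min(m_g,1-m_g),\qquad S_J=\sum_{j\in J}|\pi_{3j}-m_g|,$$
$$X'_J=\sum_{j\in J}(Y_{3j-1}-m_g),\qquad X''_J=\sum_{j\in J}(Y_{3j-2}-m_g).$$
Call $J$ *heavy* if $W_J>\lambda^3$ and *light* otherwise. Let $\sigma_J=1$ if $m_g\le1/2$, and $\sigma_J=-1$ otherwise.

4. From the unused outcomes $Y_{3j}$, compute the pilot weights $e_j>0$ of ***Supplementary Material – Section 1***. They indicate roughly where the error lies. Put $M=\sum_je_j$.

5. For $k=0,1,2,\dots$, set
$$u_k=2^k\Psi,\qquad a_{J,k}=\lambda W_J^{2/3}+S_J+\frac{u_k}{M}\sum_{j\in J}e_j,$$
$$T_k=\sum_{J\text{ heavy}}\frac{X'_JX''_J}{a_{J,k}}+\sum_{J\text{ light}}\sigma_JX'_J .$$

The limit in Theorem 1 is
$$\hat U=\inf_{k\ge0}\,(24T_k+K_1u_k),$$
where the constant $K_1$ depends only on $\alpha$ and is fixed in the proof.

The test in Theorem 2 rejects when $T_0$ exceeds its $(1-\alpha)$-quantile under independent $\mathrm{Bernoulli}(\pi_i)$ outcomes. This quantile can be simulated, as for the mROC test. The test involves no unspecified constant, and its level does not rely on monotonicity.

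**Application**

We calculate the bounds for several case-mixes. Proofs are in ***Supplementary Material – Section 5***.

Every case-mix satisfies $\Psi\le Cn^{3/5}$ and $\Xi\le Cn^{2/3}$. A points score with $k$ distinct values satisfies $\Psi\le1+k^{1/4}(\sum_iv_i)^{1/2}$.

Now let the risks be equally spaced on $[\tau,\tau(1+\rho)]$, with $0<\tau\le1/4$ and $0\le\rho\le1$. Suppose that $\eta=n\tau\ge1$. Up to a factor of two, $\eta$ is the predicted number of events. Then
$$\Psi\asymp\eta^{1/2}+\eta^{3/5}\rho^{1/5},\qquad \Xi\asymp\eta^{1/2}+\eta^{2/3}\rho^{1/3}.\tag{1}$$
A heterogeneous case-mix improves discrimination, but it makes calibration harder to verify. ***Table 1*** gives the consequences for fixed $\tau$ and $\rho>0$.

***Table 1:*** Smallest certifiable ICI for equally spaced risks, ignoring constants and logarithms

| True ICI at most $\varepsilon$, where | Best upper limit for the ICI |
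|---|---|
| $\varepsilon\le n^{-7/15}$ | $n^{-2/5}$ |
| $n^{-7/15}\le\varepsilon\le n^{-1/3}$ | $\varepsilon^{1/2}n^{-1/6}$ |
| $n^{-1/3}\le\varepsilon\le1/2$ | $\varepsilon$ |

The mROC test combines two statistics:
$$A_n=\frac1n\Big|\sum_i(Y_i-\pi_i)\Big|,\qquad B_n=\int_0^1|ROC_n(t)-mROC_n(t)|\,dt .$$
Under calibration, they fluctuate on the scale $n^{-1/2}$.

**Proposition.** *Take equally spaced risks with $\tau$ and $\rho>0$ fixed, and let $\varepsilon_n=o(n^{-1/4})$. There are curves in $\mathcal M$ with ICI at least $\varepsilon_n$, for large $n$, whose outcomes can be coupled with calibrated outcomes so that $\sqrt nA_n$ and $\sqrt nB_n$ change by $o_P(1)$. The same holds for the largest absolute partial sum of residuals divided by $\sqrt n$.*

These statistics therefore have the same limiting behaviour under such curves as under calibration. For this case-mix, they need a sample of order at least $\varepsilon^{-4}$ to separate every monotone error of size $\varepsilon$ from calibration. The optimal order is $\varepsilon^{-5/2}$.

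**Discussion**

The mROC curve was proposed as a benchmark for the ROC curve. Together with the sample size and the mean predicted risk, it also determines how much a validation sample can establish about a monotone calibration curve. No density, smoothness or minimum number of events is required. The results also address the objection to grouping: one grouping, calculated from the predicted risks and refined towards the ends of each group, is optimal up to constants.

For well-spread risks, the size of the error can be bounded more tightly than the curve can be located. A calibrated model is certified at order $n^{-2/5}$, compared with $(\log n/n)^{1/3}$ from the bands of (8). This advantage fades as the true error grows. If the true ICI is a small fixed fraction of the target $\varepsilon$, the required sample size is $\varepsilon^{-3}$, up to logarithms.

The results have limitations. We have not optimized the constants, so $\hat U$ will be conservative, and we report no simulations. A factor $\log n$ separates the bounds in one term of Theorem 1. The upper limit needs monotonicity, and by (5) some restriction is unavoidable. Finally, the Proposition concerns the worst monotone curve. It does not conflict with the good power reported in (2) for the scenarios simulated there.

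**References**

1. Van Calster B, Nieboer D, Vergouwe Y, De Cock B, Pencina MJ, Steyerberg EW. A calibration hierarchy for risk models was defined: from utopia to empirical data. J Clin Epidemiol. 2016;74:167–176.
2. Sadatsafavi M, Saha-Chaudhuri P, Petkau J. Model-based ROC (mROC) curve: examining the effect of case-mix and model calibration on the ROC plot. arXiv:2003.00316.
3. Arrieta-Ibarra I, Gujral P, Tannen J, Tygert M, Xu C. Metrics of calibration for probabilistic predictions. J Mach Learn Res. 2022;23.
4. Sadatsafavi M, Petkau J. Non-parametric inference on calibration of predicted risks. arXiv:2307.09713.
5. Lee D, Huang X, Hassani H, Dobriban E. T-Cal: an optimal test for the calibration of predictive models. arXiv:2203.01850.
6. Rossellini R, Soloff JA, Barber RF, Ren Z, Willett R. Can a calibration metric be both testable and actionable? arXiv:2502.19851.
7. Chatterjee A, Barber RF. A ranking approach for measuring calibration. arXiv:2609.13100.
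8. Dimitriadis T, Dümbgen L, Henzi A, Puke M, Ziegel J. Honest calibration assessment for binary outcome predictions. arXiv:2203.04065.
9. Valiant G, Valiant P. An automatic inequality prover and instance optimal identity testing. SIAM J Comput. 2017;46:429–455.
10. Balakrishnan S, Wasserman L. Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. Ann Stat. 2019;47:1893–1927.
11. Chhor J, Carpentier A. Sharp local minimax rates for goodness-of-fit testing in multivariate binomial and Poisson families and in multinomials. Math Stat Learn. 2022;5.
12. Diakonikolas I, Kane DM, Nikishkin V. Testing identity of structured distributions. SODA 2015.
13. Canonne CL, Jain A, Kamath G, Li J. The price of tolerance in distribution testing. COLT 2022.
14. Kania L, Manole T, Wasserman L, Balakrishnan S. Testing imprecise hypotheses. Preprint, 2025.
15. Austin PC, Steyerberg EW. The Integrated Calibration Index (ICI) and related metrics for quantifying the calibration of logistic regression models. Stat Med. 2019;38:4051–4065.
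16. Birgé L. On the risk of histograms for estimating decreasing densities. Ann Stat. 1987;15:1013–1022.
17. Ingster YI, Suslina IA. Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer; 2003.
18. Lepski O, Nemirovski A, Spokoiny V. On estimation of the $L_r$ norm of a regression function. Probab Theory Relat Fields. 1999;113:221–253.

# Supplementary Material

Write $\tilde m_g=\min(m_g,1-m_g)$ and $h_j=q_{3j}-\pi_{3j}$. Since $\min(p,1-p)$ is 1-Lipschitz and at most $2p(1-p)$,
$$|g|\,\tilde m_g\le2V_g+S_g.\tag{S1}$$
For any set $F$ of individuals and any $m\in[0,1]$, the variance of $\sum_FY_i$ is at most both $\sum_Fq_i$ and $\sum_F(1-q_i)$. Hence
$$\operatorname{Var}\sum_{i\in F}Y_i\le|F|\min(m,1-m)+\Big|\sum_{i\in F}(q_i-m)\Big|.\tag{S2}$$

**Section 1:** Cells and pilot weights

**Lemma 1:** Cut $\{1,\dots,N\}$ at distances $1,2,4,\dots$ from each end. The resulting cells satisfy $\sum_J|J|^{2/3}\le CN^{2/3}$. For every nondecreasing real sequence $x$,
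$$\sum_j|x_j|\le2\sum_J\Big|\sum_{j\in J}x_j\Big|.$$

**Proof:** The first cell has size one. Every other cell starts at a cut lying at some distance $2^r\le N$ from one end, and it has size at most $2^r$. Each $r$ occurs at most twice, so a geometric sum gives the first claim.

Suppose that $x$ has $k\ge1$ positive entries, and choose $2^r\in(k/2,k]$. The last $2^r$ entries are the largest, so they carry at least half the total of the positive entries. They also form a union of cells. The same argument applies to the negative entries, and the two unions are disjoint. ∎

To define the pilot weights, assign the triples to a grouping that attains $\Xi$. For a set $J$ of triples in group $g$, put
$$X_J=\sum_{j\in J}(Y_{3j}-m_g),\qquad W_J=|J|\tilde m_g,\qquad \hat\mu_J=|X_J|+\sqrt{W_J}+1 .$$
If triple $j$ is the $k$th from the right end of its group, let $J_j^+$ consist of the $\lceil k/2\rceil$ consecutive triples starting at $j$. Define $J_j^-$ symmetrically, towards the left. Set
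$$e_j=|\pi_{3j}-m_g|+\frac{\hat\mu_{J_j^+}}{|J_j^+|}+\frac{\hat\mu_{J_j^-}}{|J_j^-|}.$$

**Lemma 2:** Let $q\in\mathcal M$ and $D=D(q)$. With probability at least $1-\alpha/2$,
$$\sum_jh_j^2/e_j\le CD\qquad\text{and}\qquad M\le C(D+\Xi\log n).$$

**Proof:** By Markov's inequality, it suffices to bound the two expectations. Fix $J$, and write $\mu=EX_J$ and $W=W_J$. By (S2),
$$E\hat\mu_J\le C(|\mu|+\sqrt W+1).$$

We also have $E(1/\hat\mu_J)\le10/|\mu|$. This is immediate if $|\mu|\le\sqrt W+1$. Otherwise, Chebyshev's inequality applied to the event $|X_J|<|\mu|/2$ gives
$$E(1/\hat\mu_J)\le\frac2{|\mu|}+\frac{4(W+|\mu|)}{\mu^2(\sqrt W+1)}\le\frac{10}{|\mu|}.$$

By monotonicity, $q_{3j}$ lies between its averages over $J_j^-$ and $J_j^+$. Therefore
$$|h_j|\le|\pi_{3j}-m_g|+\frac{|EX_{J_j^+}|}{|J_j^+|}+\frac{|EX_{J_j^-}|}{|J_j^-|}.$$
One of these three terms is at least $|h_j|/3$. It follows that $E(h_j^2/e_j)\le30|h_j|$, which gives the first bound.

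For the second bound, consider the triple that is $r$th from the right end of its group. It belongs to $J_j^+$ only if $j$ is $k$th from that end with $r\le k<2r$. Its total weight in the averages over the windows $J_j^+$ is therefore at most 2. The same holds for the windows $J_j^-$. Summing the bound on $E\hat\mu_J/|J|$ gives
$$EM\le C\sum_g\Big\{S_g+\sum_{i\in g}|q_i-m_g|+\sqrt{|g|\tilde m_g}+\log n\Big\}.$$
By (S1) and the triangle inequality, this is at most $C(D+\Xi\log n)$. ∎

**Section 2:** Proof of the upper bounds

Use the grouping and cells of the main text, and fix $q\in\mathcal M$. Condition on the outcomes $Y_{3j}$, so that the weights $a_{J,k}$ are fixed. In this section, constants are absolute until $K$ is chosen. Put
$$\mu_J=\sum_{j\in J}(q_{3j}-m_g),\qquad R_k=\sum_{\text{heavy}}\frac{\mu_J^2}{a_{J,k}}+\sum_{\text{light}}|\mu_J| .$$

*Size of the weights.* The choice of $\lambda$ gives $\lambda\sum_gV_g^{2/3}=\lambda^{-3}\le\Psi$.

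Let $\phi(w)=\min(w,\lambda w^{2/3})$. This function is concave and vanishes at zero, so $\phi(x+y)\le\lambda x^{2/3}+y$. If $g$ contains $N$ triples, (S1) gives $W_J\le(|J|/N)(2V_g+S_g)$. Lemma 1 then yields
$$\sum_J\phi(W_J)\le C\Psi .$$
Consequently,
$$\sum_{\text{light}}W_J\le C\Psi,\qquad\sum_{\text{heavy}}a_{J,k}\le Cu_k,\qquad 1/a_{J,k}\le\Psi\ \text{ for heavy }J.\tag{S3}$$

*The quantity $R_k$ controls the error.* The increments of $q$ sum to at most one, as do those of $\pi$. At most two individuals belong to no triple. Hence $D\le3\sum_j|h_j|+6$.

Applying Lemma 1 to $q_{3j}-m_g$ within each group gives
$$\sum_j|h_j|\le\Psi+2\sum_J|\mu_J|.$$
Using $|\mu|\le(\mu^2/a+a)/2$ on the heavy cells, together with (S3), we obtain an absolute constant $C_0$ such that
$$D\le6R_k+C_0u_k\qquad\text{for all }k.\tag{S4}$$

*The mean of $T_k$.* Let $\delta_J=\sum_{j\in J}(q_{3j}-q_{3j-2})$. These numbers are nonnegative and sum to at most one. Both $EX'_J$ and $EX''_J$ lie within $\delta_J$ of $\mu_J$, and $X'_J$ and $X''_J$ are independent. Therefore
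$$|E(X'_JX''_J)-\mu_J^2|\le2|\mu_J|\delta_J+\delta_J^2\le\mu_J^2/2+3\delta_J^2 .$$
By (S3), $\sum_{\text{heavy}}\delta_J^2/a_{J,k}\le\Psi$.

For light cells, $\sigma_J\mu_J\ge-W_J$ because $0\le q\le1$. Thus $|\mu_J|-2W_J\le\sigma_J\mu_J\le|\mu_J|$. Altogether,
$$R_k/2-C\Psi\le ET_k\le3R_k/2+C\Psi.\tag{S5}$$

*The variance of $T_k$.* The terms of $T_k$ are independent. Put $y_J=|\mu_J|+\delta_J$. By (S2), the variances of $X'_J$ and $X''_J$ are at most $W_J+y_J$. The light cells therefore contribute at most $R_k+C\Psi$.

For a heavy cell, dropping subscripts,
$$\operatorname{Var}(X'X'')\le(W+y)^2+2(W+y)y^2\le2(W^2+y^2+Wy^2+y^3).$$
Let $z=y^2/a$, so that $\sum_{\text{heavy}}z\le2(R_k+\Psi)$. Since $a\ge\lambda W^{2/3}$, we have
$$W^2/a^2\le\lambda^{-3}\phi(W)\le\Psi\phi(W).$$
These terms sum to at most $C\Psi^2$. In particular, $W/a\le C\Psi$. The remaining terms satisfy
$$y^2/a^2\le\Psi z,\qquad Wy^2/a^2\le C\Psi z,\qquad y^3/a^2\le\Psi^{1/2}z^{3/2}.$$
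Since $\Psi\ge1$, summation gives
$$\operatorname{Var}T_k\le C\Psi^{1/2}(R_k+\Psi)^{3/2}.$$

*Simultaneous control over $k$.* For $K\ge1$, Chebyshev's inequality gives
$$P\{|T_k-ET_k|>(R_k+Ku_k)/4\}\le CK^{-1/2}2^{-k/2}.$$
Choose $K=K(\alpha)$ large enough that these probabilities sum to at most $\alpha/2$, and that $3Ku_k/4$ exceeds the terms $C\Psi$ in (S5). Then, with probability at least $1-\alpha/2$,
$$R_k/4-Ku_k\le T_k\le2R_k+Ku_k\qquad\text{for all }k.\tag{S6}$$
Set $K_1=24K+C_0$. On this event, (S4) gives $D\le24T_k+K_1u_k$ for every $k$. Hence $\hat U$ is honest.

*The size of $\hat U$.* Let $H_J=\sum_{j\in J}h_j$. Then $|\mu_J|\le|H_J|+S_J$, and $a_{J,k}\ge S_J$. The Cauchy–Schwarz inequality gives
$$\frac{H_J^2}{\sum_{j\in J}e_j}\le\sum_{j\in J}\frac{h_j^2}{e_j}.$$
On the event of Lemma 2, it follows that
$$R_k\le C(\Psi+D+MD/u_k).$$
Take the least $k$ with $u_k\ge\sqrt{MD}$. By (S6) and Lemma 2, with probability at least $1-\alpha$,
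$$\hat U\le C(\Psi+D+\sqrt{MD})\le C\big(\Psi+D+\sqrt{D\,\Xi\log n}\big).$$
This proves the upper bound of Theorem 1.

*The test.* Under calibration, $|\mu_J|\le S_J$, so $R_0\le\Psi$. By (S6), the critical value of $T_0$ is at most $(2+K)\Psi$. Under any $q\in\mathcal M$, (S4) and (S6) give
$$T_0\ge(D-C_0\Psi)/24-K\Psi$$
with probability at least $1-\alpha/2$. This exceeds the critical value when $D\ge C\Psi$, which proves the first part of Theorem 2. ∎

**Section 3:** Monotone perturbations for an arbitrary case-mix

The next lemma links the two sides of the theorems. It constructs perturbations that are hard to detect, together with a grouping whose cost is controlled by their total size. All constants in Sections 3 and 4 are absolute.

**Lemma 3:** Let $\kappa\in\{2,3\}$ and $\gamma>0$. There are at most $n$ functions $b_k\ge0$ on $(0,1)$, with disjoint supports, that have the following properties. Write
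$$s_k=\sum_ib_k(\pi_i),\qquad s=\sum_ks_k,\qquad\chi_k=\sum_ib_k(\pi_i)^2/v_i .$$

(a) For all $\xi_k\in[-1,1]$, the curve $q_\xi(p)=p+\sum_k\xi_kb_k(p)$ belongs to $\mathcal M$. Also, $b_k(\pi_i)\le v_i$.

(b) If $\kappa=2$, then $\chi_k\le C\gamma$. If $\kappa=3$, then $\chi_k^2\le C\gamma s_k$.

(c) Some grouping satisfies
$$\sum_g\big(S_g+\gamma^{1/\kappa}V_g^{1-1/\kappa}+\gamma\big)\le C(s+\gamma).$$

**Proof:** Work on the logit scale, with $z_i=\operatorname{logit}\pi_i$. For an interval $I$, let $V(I)=\sum_{z_i\in I}v_i$. Let $v(z)=e^z/(1+e^z)^2$, the derivative of the logistic function. It satisfies $v(z')\le e^{|z-z'|}v(z)$.

*Intervals.* Start at $t_0=z_1$. Given $t_k$, let $\ell_k$ be the least $\ell\in(0,1]$ such that
$$\ell^\kappa V([t_k,t_k+\ell])\ge\gamma,$$
with $\ell_k=1$ if there is none. Put $t_{k+1}=t_k+\ell_k$ and $I_k=[t_k,t_{k+1})$. Stop when all the $z_i$ are covered. This takes finitely many steps because $V$ has finite total mass.

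Call $I_k$ *short* if $\ell_k<1$. Every interval satisfies $V(I_k)\le\gamma\ell_k^{-\kappa}$. For a short interval, the closure satisfies $V(\bar I_k)\ge\gamma\ell_k^{-\kappa}$.

Define $w_k=\gamma\ell_k^{1-\kappa}$ for short intervals and $w_k=V(I_k)$ for the others. In both cases,
$$\ell_kV(I_k)\le w_k\le\min\{\gamma\ell_k^{1-\kappa},\ \ell_kV(\bar I_k)\}.\tag{S7}$$

*The grouping.* Make a group from each short interval that contains individuals. For such a group, $S_g\le e\,\ell_kV(I_k)\le e\,w_k$. Both $\gamma^{1/\kappa}V_g^{1-1/\kappa}$ and $\gamma$ are at most $w_k$.

Make the remaining groups from maximal runs of unit intervals, with one additional cut at $z=0$. Their number is at most two more than the number of short intervals. Each lies on one side of risk $1/2$. Comparing the median with the centre 0 or 1 shows that $S_g\le2V_g$. Also, $\gamma^{1/\kappa}V_g^{1-1/\kappa}\le V_g+\gamma$.

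Since $w_k\ge\gamma$ for short intervals, the sum in (c) is at most $C(\sum_kw_k+\gamma)$.

*Removing crowded intervals.* Let $H=52$. Call $I_k$ *crowded* if some $I_j$ with $\ell_j<\ell_k/H$ lies within distance $2\ell_k$ of it. Such an $I_j$ is short. Charge each crowded interval to one such $I_j$.

Fix $j$ and an integer $r\ge0$, and put $x=2^rH\ell_j$. The intervals charged to $I_j$ with lengths in $(x,2x]$ are disjoint and lie inside an interval of length $13x$. There are at most 13 of them. By (S7), the total weight charged to $I_j$ is at most
$$13\sum_{r\ge0}\gamma(2^rH\ell_j)^{1-\kappa}\le26w_j/H=w_j/2 .$$
The uncrowded intervals therefore carry at least half of $\sum_kw_k$.

*Separating the intervals.* Let $I_k^+=[t_k-\ell_k,\,t_{k+1}+\ell_k]$. If $I_k$ is uncrowded, at most $5H+2$ intervals lie within distance $2\ell_k$ of it, and each has length at least $\ell_k/H$. Hence
$$V(I_k^+)\le C\gamma\ell_k^{-\kappa}.\tag{S8}$$
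For the same reason, $I_k^+$ meets at most $5H+2$ sets $I_j^+$ with $\ell_j\le\ell_k$.

Colour the uncrowded intervals in order of increasing length, giving different colours whenever their enlargements meet. At most $5H+3$ colours are needed. Keep the colour class with the largest total weight. Its enlargements are disjoint, and its weight is at least $c\sum_kw_k$.

*The perturbations.* For each retained interval, define
$$b_k(p)=e^{-2}v(t_k)\,\{\ell_k-\operatorname{dist}(\operatorname{logit}p,I_k)\}_+ .$$
On $I_k^+$,
$$e^{-2}v(t_k)\le v(z)\le e^2v(t_k).$$
As a function of $z$, the slope of $b_k$ is therefore at most $dp/dz=v(z)$ in absolute value. The function $b_k$ is continuous and vanishes at the ends of $I_k^+$. Also, $b_k(\pi_i)\le\ell_kv_i$. This proves (a).

Next, $s_k\ge e^{-4}\ell_kV(\bar I_k)\ge e^{-4}w_k$. Thus $s\ge c\sum_kw_k$, which proves (c).

Finally, $\chi_k\le\ell_ks_k$. By (S8), we also have $\chi_k\le\ell_k^2V(I_k^+)\le C\gamma\ell_k^{2-\kappa}$. The second inequality gives (b) for $\kappa=2$, and the product of the two gives (b) for $\kappa=3$. Discarding functions with $s_k=0$ leaves at most $n$. ∎

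**Section 4:** Proof of the lower bounds

We use random signs as in (17) and moment matching as in (13,18).

Suppose that one prior on $\mathcal M$ gives probability at least $7/8$ to $\{D\le d\}$, and another is supported on $\{D\ge x\}$. If the two resulting laws of the data are within total variation distance $1/4$, then
$$U^*(d)\ge x.\tag{S9}$$
Otherwise, some $u<x$ and some honest $\hat U$ would give the event $\{\hat U\le u\}$ probability at least $(7/8)(3/4)$ under the first law and at most $1/4$ under the second. The difference exceeds $1/4$.

*The terms $d$ and $1$.* One of $\sum_i\pi_i$ and $\sum_i(1-\pi_i)$ is at least $n/2$. The curves $(1-\delta)p$ and $(1-\delta)p+\delta$, for $0\le\delta\le1$, therefore realize every value of $D$ in $[0,n/2]$.

Using a curve with $D=d$ for both priors gives $U^*(d)\ge d$. A curve with $D=1/4$ is within total variation distance $1/4$ of calibration, by coupling the outcomes one at a time. Hence $U^*(d)\ge1/4$.

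*The term $\Psi$.* By the preceding bound, we may assume that $\Psi$ exceeds a large constant. Apply Lemma 3 with $\kappa=3$ and $\gamma=1/\Psi$. Young's inequality gives $X^{3/4}\le\gamma^{1/3}X+1/(4\gamma)$ for $X\ge0$. The definition of $\Psi$ and part (c) then imply
$$\Psi-1\le C(s+1/\Psi)+\Psi/4 .$$
Thus $s\ge c\Psi$.

Let $t=c_1\Psi/s$, where the constant $c_1$ is small enough that $t\le1$. Take independent $\xi_k=\pm t$ with equal probabilities. Every resulting curve has $D(q_\xi)=c_1\Psi$.

Relative to calibration, the likelihood ratio of $q_\xi$ is
$$\prod_k\prod_i\Big\{1+\xi_kb_k(\pi_i)\frac{Y_i-\pi_i}{v_i}\Big\}.\tag{S10}$$
Let $\xi'$ be an independent copy of $\xi$. Under calibration, the second moment of the averaged likelihood ratio is
$$\prod_kE\prod_i\Big\{1+\xi_k\xi'_k\frac{b_k(\pi_i)^2}{v_i}\Big\}\le\prod_k\cosh(t^2\chi_k)\le\exp\Big(\frac{t^4}2\sum_k\chi_k^2\Big).$$
By part (b), the last exponent is at most $Ct^4s/\Psi\le Cc_1$. For small $c_1$, the total variation distance from calibration is at most $1/4$. Now (S9) gives $U^*(d)\ge c\Psi$.

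The same alternatives prove the second part of Theorem 2, with the single curve having $D=1/4$ used when $\Psi$ is bounded. A level-$\alpha$ test has average power at most $\alpha+1/4\le1/2$ against them.

*The term $\sqrt{d\,\Xi/\log n}$.* The bounds already obtained cover $d=0$, bounded $\Xi$, and $d\ge\Xi/\log n$. Assume that none of these cases applies.

Use Lemma 3 with $\kappa=2$ and a constant $\gamma\le1$ small enough that every $\chi_k\le1$. Part (c) gives $\gamma\Xi\le C(s+\gamma)$, so $s\ge c\,\Xi$.

Let $r$ be the least positive integer with $(2r+2)!\ge8n^2$. Then $r(1+\log r)\le C\log n$. Set
$$t=\min\Big\{\frac12,\ \frac{dr}{16s(1+\log r)}\Big\}.$$
Let $L_0,\dots,L_r$ be the Lagrange coefficients for evaluating a polynomial at $t/r^2$ from its values at the nodes $j^2/r^2$. Thus, for every polynomial $f$ of degree at most $r$,
$$f(t/r^2)=\sum_{j=0}^rL_jf(j^2/r^2).$$
Here $L_0=\prod_{i=1}^r(1-t/i^2)>0$. For $j\ge1$,
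$$|L_j|\le\frac t{j^2}\prod_{\substack{1\le i\le r\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac{2t}{j^2}\,\frac{(r!)^2}{(r-j)!\,(r+j)!}\le\frac{2t}{j^2}.$$

Let $F_0$ put mass $\max(L_j,0)$ at each node. Let $F_1$ put mass one at $t/r^2$ and mass $\max(-L_j,0)$ at each node. These measures have the same total mass, which is at least one. Normalize both to be probability measures. Their first $r$ moments agree.

Define two priors by drawing the $\xi_k^2$ independently from $F_0$ or from $F_1$, and giving the $\xi_k$ independent symmetric signs. The moments of $\xi_k$ under the two priors agree through order $2r+1$.

Under the first prior,
$$ED\le s\sum_{j=1}^r\frac{2t}{j^2}\,\frac jr\le\frac{2st(1+\log r)}r\le\frac d8 .$$
Therefore $P(D\le d)\ge7/8$.

The measure $F_1$ has no mass at zero, because $L_0>0$. Under the second prior, every $|\xi_k|\ge\sqrt t/r$. Hence
$$D\ge\frac{s\sqrt t}r\ge c\min\Big\{\frac\Xi{\log n},\ \sqrt{\frac{d\,\Xi}{\log n}}\Big\}=c\sqrt{\frac{d\,\Xi}{\log n}} .$$

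It remains to compare the two laws of the data. Expand the $k$th factor of (S10) in powers of $\xi_k$. Under calibration, the coefficients are orthogonal, and the coefficient of $\xi_k^m$ has squared $L^2$ norm at most $\chi_k^m/m!\le1/m!$.

The moments of the priors agree for $m\le2r+1$ and differ by at most one thereafter. The two averaged factors thus differ in squared $L^2$ norm by at most
$$\sum_{m\ge2r+2}\frac1{m!}\le\frac2{(2r+2)!}\le\frac1{4n^2}.$$
The corresponding total variation distance is at most $1/(4n)$. There are at most $n$ independent blocks, so the total distance is at most $1/4$. Applying (S9) gives the third term.

The maximum of the three lower bounds is at least one third of their sum. This completes the proof of Theorem 1. ∎

**Section 5:** Calculations for the Application

For any grouping with at most $k$ groups, Hölder's inequality gives
$$\Big(\sum_gV_g^{2/3}\Big)^{3/4}\le k^{1/4}\Big(\sum_iv_i\Big)^{1/2},\qquad\sum_g\sqrt{V_g}\le k^{1/2}\Big(\sum_iv_i\Big)^{1/2}.$$
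Grouping tied values proves the bound for points scores.

With $k$ groups of nearly equal size, $\sum_gS_g\le\lceil n/k\rceil$, because the ranges of the groups sum to at most one. Taking $k\asymp n^{2/5}$ and $k\asymp n^{1/3}$ proves the bounds that hold for every case-mix.

**Proof of (1):** For equally spaced risks, $V_g\asymp\tau|g|$. If $|g|\ge2$, then $S_g\asymp|g|^2\tau\rho/n$. A grouping into $k$ nearly equal groups therefore gives
$$\Psi\le C\big(\eta\rho/k+k^{1/4}\eta^{1/2}\big),\qquad\Xi\le C\big(\eta\rho/k+(k\eta)^{1/2}+k\big).$$
Take $k\asymp\max\{1,(\rho\sqrt\eta)^{4/5}\}$ for the first bound and $k\asymp\max\{1,(\rho\sqrt\eta)^{2/3}\}$ for the second.

Conversely, consider any grouping and any $k\in[1,n]$. If at least half the individuals lie in groups larger than $n/k$, then $\sum_gS_g\ge c\eta\rho/k$. Otherwise,
$$\sum_gV_g^{2/3}\ge ck^{1/3}\eta^{2/3}\qquad\text{and}\qquad\sum_g\sqrt{V_g}\ge c(k\eta)^{1/2}.$$
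By subadditivity, $\Psi$ and $\Xi$ are also at least $c\sqrt\eta$. The same choices of $k$ give the matching lower bounds. ∎

**Proof of the Proposition:** Constants in this proof may depend on $\tau$ and $\rho$. Divide the individuals into consecutive blocks of size $r\ge2$, allowing a shorter final block. Let $q$ equal the mean predicted risk within each block. Then $q\in\mathcal M$ and $D(q)\asymp r$. We can choose $r=o(n^{3/4})$ with $D(q)\ge n\varepsilon_n$.

The partial sums of $q_i-\pi_i$ vanish at the ends of the blocks. They are therefore at most $Cr^2/n=o(\sqrt n)$ in absolute value.

Generate $Y_i\sim\mathrm{Bernoulli}(q_i)$ and $Y_i^*\sim\mathrm{Bernoulli}(\pi_i)$ from the same uniform variable, independently over $i$. The variances of $Y_i-Y_i^*$ sum to at most $D(q)$. Kolmogorov's maximal inequality gives
$$\max_k\Big|\sum_{i\le k}(Y_i-Y_i^*)\Big|=o(\sqrt n)+O_P(\sqrt r)=o_P(\sqrt n).$$
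This proves the claims for $A_n$ and for the partial sums.

With probability tending to one, both samples contain at least $cn$ cases and $cn$ controls. Corresponding points of their empirical ROC curves then differ in each coordinate by at most some $\zeta=o_P(n^{-1/2})$.

Both curves are monotone. Each therefore lies between the translates of the other by $(\zeta,-\zeta)$ and $(-\zeta,\zeta)$, so their $L^1$ distance is at most $4\zeta$. The two samples have the same mROC curve, and the triangle inequality gives the claim for $B_n$. ∎
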